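# Lyapunov–Krasovskii Functionals of Robust Type: An Elementary Proof of the Small-Gain Robustness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an asymptotically stable linear system with one constant delay. Add a perturbation that is Lipschitz on bounded sets and depends on the current and the delayed state through matrices of full column rank. Scholl proved that, if the gain of the perturbation is less than the reciprocal of the associated $H_\infty$-norm, then a Lyapunov–Krasovskii functional of robust type certifies global asymptotic stability. Such a functional is quadratic, is given by integral kernels, and solves a Riccati-type equation. The original proof takes existence from the infinite-dimensional Kalman–Yakubovich–Popov lemma and the kernels from a trace-class argument. This article proves the full theorem without either tool and without optimal control. The functional is written down explicitly, its kernels are read off from the Cauchy formula, and its defining equation follows by differentiating the inverse of a bounded operator.

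## I. Introduction

This article concerns a converse Lyapunov theorem for perturbed time-delay systems. Without delay, a small-gain condition guarantees that a quadratic Lyapunov function exists. The analogous question with a delay $h>0$ starts from an asymptotically stable nominal system

$$\dot x(t)=A_0x(t)+A_1x(t-h)=:f(x_t),\tag{1}$$

where $A_0,A_1\in\mathbb R^{n\times n}$ and $x_t(\theta)=x(t+\theta)$ for $\theta\in[-h,0]$. One asks for a Lyapunov–Krasovskii (LK) functional of known form that proves stability of

$$\dot x(t)=f(x_t)+g(x_t).\tag{2}$$

The complete-type functionals of Kharitonov and Zhabko [1], [2] do so under a bound on $g$ that can be conservative. Scholl [3] reached the $H_\infty$ small-gain bound with her LK functionals of robust type. Her main theorem [3, Thm. 7.1], together with the existence criterion behind it [3, Thm. 6.2], is reproved here under the same assumptions.

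The difficult part is existence. In [3], the defining equation is converted into an operator Riccati equation on $L_2\times\mathbb C^n$ that involves the unbounded generator of the delay semigroup. This equation is solved by the Kalman–Yakubovich–Popov (KYP) lemma of Likhtarnikov and Yakubovich [4]. Arguments of Gibson [5] then show that the solution is of trace class and therefore has kernels.

Other routes to quadratic functionals under gain conditions include the Riccati theory of Pritchard and Townley [6], the storage functions of Ball, ter Horst, and Kurula [7], and the frequency theorem of Anikushin [8], which admits pointwise delayed outputs. These rest on optimal control in an abstract state space. From such a result, the kernels and the exact defining equation at every continuous initial function still have to be extracted.

The key idea of the present proof is to work with output signals and bounded operators only. Let $T$ be the scaled input–output map of (1), $y_\phi$ the free output from the initial function $\phi$, and $S_t$ the right shift. The small-gain condition gives $\|T\|<1$. We evaluate

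$$\big\langle y_\phi,\;(I-S_tTT^*S_t^*)^{-1}y_\phi\big\rangle$$

in two ways. Since $S_t$ is an isometry, this number is the output energy on $[0,t]$ plus the value at $x_t$ of the functional $\phi\mapsto\langle y_\phi,(I-TT^*)^{-1}y_\phi\rangle$. On the other hand, its derivative at $t=0$ is minus a square, by the rule $(R^{-1})'=-R^{-1}R'R^{-1}$. Comparing the two evaluations gives the Riccati-type equation. The signal $y_\phi$ is never differentiated, so no operator domains or density arguments occur.

The ingredients have earlier sources.

- The quadratic form $\langle y_\phi,(I-TT^*)^{-1}y_\phi\rangle$ is the available storage of Willems [9]; see [7] for the infinite-dimensional setting. Related formulas that solve discrete-time Riccati equations through Toeplitz operators appear in [10], [11].
- Differentiating a resolvent with respect to an endpoint goes back to Krein [12] and Bellman [13]. Its connection with Riccati equations is treated by Kailath [14].
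- Splitting off the delayed output term and completing the square follow [3]. The lower bound follows [2, Lem. 2.10], as it does in [3].

The contribution is the direct verification in Sec. VI, which replaces both the KYP lemma and the trace-class argument and gives explicit continuous kernels. No result of [3]–[14] is assumed.

*Structure.* Secs. II and III collect the textbook facts and the definitions. Secs. IV and V derive the LK conditions from the defining equation, and Sec. VI solves that equation. The robustness theorem is assembled in Sec. VII and illustrated in Sec. VIII. Sec. IX concludes.

*Notation.* We write $\|\cdot\|$ for Euclidean norms, Hilbert space norms, and the induced operator norms, and $^*$ for the adjoint. The state space is $C=C([-h,0],\mathbb R^n)$ with the maximum norm $\|\cdot\|_C$. For $V\colon C\to\mathbb R$, let $D_f^+V(\phi)=\limsup_{t\downarrow0}\,(V(x_t)-V(\phi))/t$, where $x$ solves (1) with $x_0=\phi$. The derivative $D^+_{(f+g)}V$ refers to (2) in the same way. Landau symbols refer to $t\downarrow0$.

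## II. Problem statement and preliminaries

Two assumptions are in force throughout:

- The zero equilibrium of (1) is asymptotically stable.
- The map $g\colon C\to\mathbb R^n$ is Lipschitz on bounded sets, and $g(0)=0$.

We seek a functional that meets the classical LK theorem in its global form with quadratic bounds.

**Theorem 2.1 (LK theorem [15, Sec. 5.2]).** Let $V\colon C\to\mathbb R$ be continuous. Suppose there are $k_1,k_2,k_3>0$ such that, for all $\phi\in C$,

$$k_1\|\phi(0)\|^2\le V(\phi)\le k_2\|\phi\|_C^2,\qquad D^+_{(f+g)}V(\phi)\le-k_3\|\phi(0)\|^2.\tag{3}$$

Then the zero equilibrium of (2) is globally asymptotically stable.

Let $K$ be the fundamental matrix of (1), that is, the matrix solution with $K(0)=I$ and $K(t)=0$ for $t<0$. We use three standard facts [2, Ch. 2], [15].

- Every solution of (1) is given by the Cauchy formula
$$x(t)=K(t)\phi(0)+\int_{-h}^0K(t-h-\eta)A_1\phi(\eta)\,\mathrm d\eta,\qquad t\ge0.\tag{4}$$
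- By asymptotic stability, $K$ decays exponentially, and hence so does every solution.
- For $\operatorname{Re}s\ge0$, the matrix $sI-A_0-\mathrm e^{-sh}A_1$ is invertible, and its inverse is the Laplace transform of $K$.

We also integrate Dini derivatives in the usual way. If $\psi$ and $q$ are continuous and the upper right derivative of $\psi$ is everywhere at most $q$ (equal to $q$), then $\psi(t)-\psi(0)$ is at most (equal to) $\int_0^tq$.

## III. LK functionals of robust type

The setting is that of [3]. Fix $B\in\mathbb R^{n\times m}$, $C_0\in\mathbb R^{p_0\times n}$, and $C_1\in\mathbb R^{p_1\times n}$, and put $p=p_0+p_1$. The perturbation is written with a function $a\colon\mathbb R^p\to\mathbb R^m$ as

$$g(\phi)=-B\,a(\mathcal C\phi),\qquad \mathcal C\phi=\begin{bmatrix}C_1\phi(-h)\\ C_0\phi(0)\end{bmatrix}.\tag{5}$$

The associated transfer functions are

$$H(s)=(sI-A_0-\mathrm e^{-sh}A_1)^{-1}B,\qquad G(s)=\begin{bmatrix}C_1\mathrm e^{-sh}\\ C_0\end{bmatrix}H(s).\tag{6}$$

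Set $\|G\|_{H_\infty}=\sup_{\omega\in\mathbb R}\|G(\mathrm i\omega)\|$ and $\gamma_{\max}=1/\|G\|_{H_\infty}$, with $1/0=\infty$.

The functionals under consideration have the form

$$\begin{aligned}V(\phi)={}&\phi(0)^\top P_{\rm xx}\phi(0)+2\int_{-h}^0\phi(0)^\top P_{\rm xz}(\eta)\phi(\eta)\,\mathrm d\eta\\
&+\int_{-h}^0\!\int_{-h}^0\phi(\xi)^\top P_{\rm zz}(\xi,\eta)\phi(\eta)\,\mathrm d\eta\,\mathrm d\xi+\int_{-h}^0\phi(\eta)^\top P_{\rm zz,diag}(\eta)\phi(\eta)\,\mathrm d\eta,\end{aligned}\tag{7}$$

where $P_{\rm xx}\in\mathbb R^{n\times n}$ is symmetric and the three kernels are real and square integrable. The kernels are then integrable. Hence $V$ is continuous on $C$ and satisfies $|V(\phi)|\le k_2\|\phi\|_C^2$ for some $k_2>0$. With $V$ we associate the continuous linear map

$$v(\phi)=P_{\rm xx}\phi(0)+\int_{-h}^0P_{\rm xz}(\eta)\phi(\eta)\,\mathrm d\eta.\tag{8}$$

**Definition 3.1 (Robust type [3, Def. 3.2]).** Let $\gamma>0$. A functional of the form (7) is *of robust type* if

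$$D_f^+V(\phi)=-\gamma^2\|\mathcal C\phi\|^2-\|B^\top v(\phi)\|^2\qquad\text{for all }\phi\in C.\tag{9}$$

A *solution of (9)* will always mean a functional of the form (7) that satisfies (9).

## IV. Upper bound on $D^+_{(f+g)}V$

The first lemma describes how $V$ responds to a change of the initial velocity. It needs no smoothness of the kernels.

**Lemma 4.1 (Change of velocity).** Let $V$ have the form (7), and let $x$ solve (1) with $x_0=\phi$. Let $z\colon[-h,\delta)\to\mathbb R^n$, $\delta>0$, be continuous with $z_0=\phi$ and with right derivative $f(\phi)+w$ at $0$. Then

$$V(z_t)-V(x_t)=2t\,w^\top v(\phi)+o(t).\tag{10}$$

*Proof.* The difference $e=z-x$ vanishes on $[-h,0]$ and satisfies $e(t)=tw+o(t)$. Thus $e_t$ vanishes outside $[-t,0]$, and $\|e_t\|_C=O(t)$.

Expand $V(x_t+e_t)-V(x_t)$ by (7). Consider any term in which $e_t$ is evaluated at an integration variable. It is bounded by $O(t)$ times the integral of the norm of a kernel over a set of measure $O(t)$, so it is $o(t)$. The remaining terms are $2e(t)^\top v(x_t)+e(t)^\top P_{\rm xx}e(t)$. Since $v(x_t)\to v(\phi)$, (10) follows. ∎

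As $w$ is arbitrary, (10) also shows that $v$ depends only on $V$ and not on the representation (7).

Now let $V$ solve (9), and take $w=Bu$ with $u\in\mathbb R^m$. Then (9) and (10) give

$$\begin{aligned}\limsup_{t\downarrow0}\frac{V(z_t)-V(\phi)}t&=\|u\|^2-\gamma^2\|\mathcal C\phi\|^2-\|u-B^\top v(\phi)\|^2\\&\le\|u\|^2-\gamma^2\|\mathcal C\phi\|^2.\end{aligned}\tag{11}$$

**Corollary 4.2 (Derivative along the perturbed system).** Let $g$ be given by (5) with $\|a(\zeta)\|\le\tilde\gamma\|\zeta\|$ for all $\zeta\in\mathbb R^p$. Then every solution of (9) satisfies

$$D^+_{(f+g)}V(\phi)\le-(\gamma^2-\tilde\gamma^2)\|\mathcal C\phi\|^2\qquad\text{for all }\phi\in C.$$

*Proof.* Apply (11) to the solution $z$ of (2), for which $u=-a(\mathcal C\phi)$. ∎

## V. Lower bound on $V$

If $C_0$ and $C_1$ have rank $n$, there is $c>0$ such that

$$\|\mathcal C\phi\|^2\ge c\big(\|\phi(0)\|^2+\|\phi(-h)\|^2\big)\qquad\text{for all }\phi\in C.\tag{12}$$

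**Lemma 5.1 (Quadratic lower bound).** Let $\operatorname{rank}C_0=\operatorname{rank}C_1=n$. For every solution $V$ of (9), there is $k_1>0$ with $V(\phi)\ge k_1\|\phi(0)\|^2$ on $C$.

*Proof.* Put $U(\phi)=V(\phi)-k_1\|\phi(0)\|^2$. By (9),

$$D_f^+U(\phi)\le-\gamma^2\|\mathcal C\phi\|^2-2k_1\phi(0)^\top\big(A_0\phi(0)+A_1\phi(-h)\big).$$

By (12), a sufficiently small $k_1>0$ makes the right-hand side nonpositive for all $\phi$. Along each solution of (1), $U(x_t)$ is then nonincreasing and tends to zero as $t\to\infty$. Hence $U(\phi)\ge0$. ∎

## VI. Existence of $V$

This section needs no rank assumption. For the construction, fix $0<\gamma<\gamma_{\max}$ and put

$$E=\gamma\begin{bmatrix}C_1\\ C_0\end{bmatrix},\qquad\mathcal H=L_2([0,\infty),\mathbb R^p).$$

For $t\ge0$, let $S_t$ be the right shift by $t$ on $\mathcal H$, which fills $[0,t)$ with zeros. Its adjoint is the left shift. Thus $S_t^*S_t=I$, and $I-S_tS_t^*$ is multiplication by the indicator function of $[0,t)$.

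Define $F_t\colon\mathbb R^n\to\mathcal H$ by

$$(F_tr)(\tau)=EK(\tau-t)\,r.$$

Then $S_tF_s=F_{s+t}$. The map $t\mapsto F_t$ is continuous in operator norm, by continuity of translation in $L_2$ applied to the $n$ columns of $EK$.

For $\phi\in C$, let $x$ solve (1) with $x_0=\phi$, and define $y_\phi\in\mathcal H$ by $y_\phi(\tau)=Ex(\tau)$. The Cauchy formula (4) and time invariance give

$$y_\phi=F_0\phi(0)+\int_{-h}^0F_{h+\eta}A_1\phi(\eta)\,\mathrm d\eta,\qquad S_t^*y_\phi=y_{x_t}.\tag{13}$$

Finally, let $T\colon L_2([0,\infty),\mathbb R^m)\to\mathcal H$ be convolution with the integrable function $EKB$. This operator and, by Fubini's theorem, its adjoint are

$$(Tu)(\tau)=\int_0^\tau EK(\tau-s)Bu(s)\,\mathrm ds,\qquad(T^*y)(s)=B^\top F_s^*y.\tag{14}$$

The Fourier transform of $EKB$ is $EH(\mathrm i\omega)$. It differs from $\gamma G(\mathrm i\omega)$ only by the unitary factor $\operatorname{diag}(\mathrm e^{-\mathrm i\omega h}I_{p_1},I_{p_0})$. Plancherel's theorem therefore gives

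$$\|T\|\le\gamma\|G\|_{H_\infty}<1.$$

Consequently,

$$\Gamma_t=S_tTT^*S_t^*,\qquad W_t=(I-\Gamma_t)^{-1}=\sum_{j\ge0}\Gamma_t^{\,j},\qquad W=W_0$$

are bounded self-adjoint operators on $\mathcal H$, and $\|W_t\|\le(1-\|T\|^2)^{-1}$.

**Lemma 6.1 (Two expressions for $W_t$).** For $0<\gamma<\gamma_{\max}$,

$$W_t=I-S_tS_t^*+S_tWS_t^*\qquad(t\ge0),\tag{15}$$

$$W_t=W-t\,WF_0BB^\top F_0^*W+o(t)\qquad\text{in operator norm.}\tag{16}$$

*Proof.* Since $S_t^*S_t=I$, we have $\Gamma_t^{\,j}=S_t\Gamma_0^{\,j}S_t^*$ for $j\ge1$. Summing gives $W_t=I+S_t(W-I)S_t^*$, which is (15).

By (14), $(T^*S_t^*y)(s)=B^\top F_{s+t}^*y$. Hence $\langle y,\Gamma_ty\rangle=\int_t^\infty\|B^\top F_s^*y\|^2\,\mathrm ds$ for all $y\in\mathcal H$. A self-adjoint operator is determined by its quadratic form, and $s\mapsto F_s$ is norm continuous. Therefore

$$\Gamma_0-\Gamma_t=\int_0^tF_sBB^\top F_s^*\,\mathrm ds=t\,F_0BB^\top F_0^*+o(t).$$

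Insert this in the resolvent identity $W_t-W=-W_t(\Gamma_0-\Gamma_t)W$. Since $\|W_t\|$ is bounded, it follows first that $W_t\to W$ in norm, and then that (16) holds. ∎

**Theorem 6.2 (Explicit solution).** Let (1) be asymptotically stable, and let $0<\gamma<\gamma_{\max}$. Then

$$V(\phi)=\underbrace{\big\langle y_\phi,(I-TT^*)^{-1}y_\phi\big\rangle}_{V_0(\phi)}+\underbrace{\gamma^2\int_{-h}^0\|C_1\phi(\eta)\|^2\,\mathrm d\eta}_{V_1(\phi)}\tag{17}$$

has the form (7) and solves (9). In terms of the continuous function $\Psi(s,t)=F_s^*WF_t\in\mathbb R^{n\times n}$, its coefficients are

$$\begin{aligned}P_{\rm xx}&=\Psi(0,0),&P_{\rm xz}(\eta)&=\Psi(0,h+\eta)A_1,\\
P_{\rm zz}(\xi,\eta)&=A_1^\top\Psi(h+\xi,h+\eta)A_1,\qquad&P_{\rm zz,diag}(\eta)&\equiv\gamma^2C_1^\top C_1.\end{aligned}\tag{18}$$

*Proof.* Substituting the first identity of (13) into $V_0(\phi)=\langle y_\phi,Wy_\phi\rangle$ gives (7) with the coefficients (18). The same identity turns (8) into

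$$v(\phi)=F_0^*Wy_\phi.$$

Now evaluate $\langle y_\phi,W_ty_\phi\rangle$ once by (15), using $S_t^*y_\phi=y_{x_t}$, and once by (16):

$$\int_0^t\|Ex(\tau)\|^2\,\mathrm d\tau+V_0(x_t)\;=\;\langle y_\phi,W_ty_\phi\rangle\;=\;V_0(\phi)-t\,\|B^\top v(\phi)\|^2+o(t).$$

Because $x$ is continuous, $t\mapsto V_0(x_t)$ has at $0$ the right derivative

$$-\gamma^2\|C_1\phi(0)\|^2-\gamma^2\|C_0\phi(0)\|^2-\|B^\top v(\phi)\|^2.$$

The right derivative of $V_1(x_t)=\gamma^2\int_{t-h}^t\|C_1x(\tau)\|^2\,\mathrm d\tau$ at $0$ is

$$\gamma^2\|C_1\phi(0)\|^2-\gamma^2\|C_1\phi(-h)\|^2.$$

Adding the two gives (9). ∎

**Remark 6.3 (Interpretation).** With $I$ in place of $W$, the first term of (17) would be $\int_0^\infty\|Ex(\tau)\|^2\,\mathrm d\tau$, the functional from which the complete-type theory starts [2]. The robust type arises by reweighting this output energy. Completing a square also gives $V_0(\phi)=\max_u\big(\|y_\phi+Tu\|^2-\|u\|^2\big)$, the available storage. Neither observation is used in the proofs.

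The threshold $\gamma_{\max}$ is sharp.

**Proposition 6.4 (Nonexistence).** Let (1) be asymptotically stable. If $\gamma>\gamma_{\max}$, then (9) has no solution.

*Proof.* Let $V$ solve (9). For $\omega\ne0$ and $b\in\mathbb C^m$, put

$$u(t)=\operatorname{Re}(\mathrm e^{\mathrm i\omega t}b),\qquad z(t)=\operatorname{Re}\big(\mathrm e^{\mathrm i\omega t}H(\mathrm i\omega)b\big).$$

Then $\dot z(t)=f(z_t)+Bu(t)$ and $\mathcal Cz_t=\operatorname{Re}(\mathrm e^{\mathrm i\omega t}G(\mathrm i\omega)b)$. By (11), the periodic function $V(z_t)$ has upper right derivative at most $\|u(t)\|^2-\gamma^2\|\mathcal Cz_t\|^2$ at every $t$. Averaging over one period yields

$$0\le\tfrac12\|b\|^2-\tfrac12\gamma^2\|G(\mathrm i\omega)b\|^2.$$

Thus $\gamma\|G(\mathrm i\omega)\|\le1$ for $\omega\neq0$, and by continuity also for $\omega=0$. Hence $\gamma\le\gamma_{\max}$. ∎

As in [3], solvability of (9) at $\gamma=\gamma_{\max}$ is not decided here. The robustness theorem does not need it.

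## VII. The small-gain robustness result

The preceding sections combine to give the main theorem of [3].

**Theorem 7.1 (Small-gain robustness; Scholl [3, Thm. 7.1]).** Let (1) be asymptotically stable. Let $g$ be Lipschitz on bounded sets and of the form (5), with $\operatorname{rank}C_0=\operatorname{rank}C_1=n$. Suppose that

$$\|a(\zeta)\|\le\tilde\gamma\|\zeta\|\quad\text{for all }\zeta\in\mathbb R^p,\qquad0\le\tilde\gamma<\frac1{\|G\|_{H_\infty}}.$$

Then the zero equilibrium of (2) is globally asymptotically stable. Moreover, for each $\gamma$ with $\tilde\gamma<\gamma<1/\|G\|_{H_\infty}$:

1. Equation (9) has a solution of the form (7) with the constant kernel $P_{\rm zz,diag}\equiv\gamma^2C_1^\top C_1$.
2. Every solution of (9) is continuous and satisfies the LK conditions (3) on all of $C$.

*Proof.* Item 1 is Theorem 6.2. Let $V$ be any solution of (9). Continuity and the upper bound on $V$ were noted after (7). The lower bound is Lemma 5.1. Corollary 4.2 and (12) give the bound on $D^+_{(f+g)}V$ with $k_3=c\,(\gamma^2-\tilde\gamma^2)>0$. This proves item 2, and Theorem 2.1 yields global asymptotic stability. ∎

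The Appendix shows that the constant last kernel is shared by all solutions of (9). Any solution can therefore serve in item 1.

## VIII. Example

In the following case, (17) can be evaluated by hand.

**Example 8.1.** Consider the scalar system $\dot x(t)=-\alpha x(t)+g(x_t)$ with $\alpha>0$ and $B=C_0=C_1=1$. The delay enters through the perturbation only. Here $K(t)=\mathrm e^{-\alpha t}$ for $t\ge0$, $E^\top E=2\gamma^2$, and $\gamma_{\max}=\alpha/\sqrt2$.

For $0<\gamma<\gamma_{\max}$, put $\beta=\sqrt{\alpha^2-2\gamma^2}$ and $\varepsilon_\lambda(\tau)=E\,\mathrm e^{-\lambda\tau}$. From (14),

$$(T^*\varepsilon_\beta)(s)=(\alpha-\beta)\,\mathrm e^{-\beta s},\qquad TT^*\varepsilon_\beta=\varepsilon_\beta-\varepsilon_\alpha.$$

Hence $W\varepsilon_\alpha=\varepsilon_\beta$. Since $y_\phi=\varepsilon_\alpha\phi(0)$ and $\langle\varepsilon_\alpha,\varepsilon_\beta\rangle=\alpha-\beta$, formula (17) becomes

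$$V(\phi)=(\alpha-\beta)\,\phi(0)^2+\gamma^2\int_{-h}^0\phi(\eta)^2\,\mathrm d\eta.$$

As a check, (9) reduces for a functional of this shape to $P_{\rm xx}^2-2\alpha P_{\rm xx}+2\gamma^2=0$, whose smaller root is $\alpha-\beta$.

## IX. Conclusion

For an asymptotically stable nominal system and $0<\gamma<1/\|G\|_{H_\infty}$, formula (17) is an LK functional of robust type. The gain condition serves only to make a Neumann series converge. The Cauchy formula supplies the kernels, and the two identities of Lemma 6.1 supply the defining equation. If $C_0$ and $C_1$ have full column rank, this proves the robustness theorem of [3] without the KYP lemma, unbounded operators, or trace-class theory.

## Appendix: The last kernel of an arbitrary solution

**Proposition A.1.** Let (1) be asymptotically stable, and let $\gamma>0$. Every solution of (9) can be written in the form (7) with $P_{\rm zz,diag}\equiv\gamma^2C_1^\top C_1$.

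*Proof.* Integrate (9) over $[0,\infty)$ along the solution of (1) with $x_0=\phi$. With $E$ and $V_1$ as in Sec. VI, this gives

$$V(\phi)=V_1(\phi)+\int_0^\infty\|q(t)\|^2\,\mathrm dt,\qquad q(t)=\begin{bmatrix}Ex(t)\\ B^\top v(x_t)\end{bmatrix}.$$

Extend $P_{\rm xz}$ by zero outside $[-h,0]$, and put

$$M(t)=P_{\rm xx}K(t)+\int_{-h}^0P_{\rm xz}(\theta)K(t+\theta)\,\mathrm d\theta.$$

The function $M$ is bounded, vanishes for $t<0$, and decays exponentially. By (4) and (8),

$$v(x_t)=M(t)\phi(0)+\int_{-h}^0\big(M(t-h-\eta)A_1+P_{\rm xz}(\eta-t)\big)\phi(\eta)\,\mathrm d\eta.$$

Together with (4), this shows that $q(t)=N_0(t)\phi(0)+\int_{-h}^0N(t,\eta)\phi(\eta)\,\mathrm d\eta$, where $N_0$ is square integrable on $[0,\infty)$ and $N$ is square integrable on $[0,\infty)\times[-h,0]$.

By Fubini's theorem, $\int_0^\infty\|q\|^2\,\mathrm dt$ has the form of the first three terms of (7), with the coefficients

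$$\int_0^\infty N_0(t)^\top N_0(t)\,\mathrm dt,\qquad\int_0^\infty N_0(t)^\top N(t,\eta)\,\mathrm dt,\qquad\int_0^\infty N(t,\xi)^\top N(t,\eta)\,\mathrm dt.$$

The last two are square integrable by the Cauchy–Schwarz inequality. The fourth term of (7) is $V_1$. By Lemma 4.1, passing to this representation does not change $v$. ∎
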